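\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Halpern regularization without weak upper semicontinuity]{Halpern Regularization of Pseudo-Monotone Equilibrium Problems in Hadamard Spaces without Weak Upper Semicontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khatibzadeh and Mohebbi proved that the Halpern regularization of the proximal point algorithm for a pseudo-monotone, undermonotone bifunction on a Hadamard space converges strongly, provided that the bifunction is $\triangle$-upper semicontinuous in its first variable. We remove this hypothesis. We keep their iteration, start it at the anchor, and compute its weights from the iterates by an explicit formula. The sequence then converges strongly to the equilibrium point nearest to the anchor whenever the bifunction is upper semicontinuous along geodesics in its first variable. The regularization parameters may be unbounded. We also show that the weights have to be adapted to the problem. For every sequence of weights fixed in advance, and all regularization parameters bounded away from zero and infinity, the iteration fails for some Lipschitz pseudo-monotone, undermonotone bifunction in a Hilbert space. Applications to variational inequalities and convex minimization are given.
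\end{abstract}

\maketitle

\section{\bf Introduction}

A complete metric space $(X,d)$ is a \emph{Hadamard space} if any two points $x,y$ are joined by a geodesic $t\mapsto(1-t)x\oplus ty$, $t\in[0,1]$, of constant speed $d(x,y)$, and
\begin{equation}\label{CN}
d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y)
\end{equation}
for all $z\in X$. Geodesics are then unique, and the distance between two geodesics is a convex function of $t$. Convexity of sets and functions is understood along geodesics. The quasi-linearization of Berg and Nikolaev \cite{BN},
$$\langle\overrightarrow{xy},\overrightarrow{zw}\rangle=\tfrac12\{d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w)\},$$
satisfies the Cauchy--Schwarz inequality $\langle\overrightarrow{xy},\overrightarrow{zw}\rangle\le d(x,y)d(z,w)$.

The \emph{asymptotic center} of a bounded sequence $\{x_k\}$ is the unique minimizer of $\limsup_k d(\cdot,x_k)$. The sequence $\triangle$-\emph{converges} to $x$ if $x$ is the asymptotic center of each of its subsequences. In a Hilbert space this is weak convergence. We use the following standard facts.

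\begin{lemma}\label{facts}
Let $C$ be a nonempty closed convex subset of a Hadamard space $X$.
\begin{enumerate}
\item[(i)] Each $x\in X$ has a unique nearest point $p=\Proj_Cx$ in $C$, and $d^2(x,p)+d^2(p,y)\le d^2(x,y)$ for $y\in C$. In particular, $C$ contains the asymptotic center of each bounded sequence that eventually lies in $C$.
\item[(ii)] A family of bounded closed convex sets with the finite intersection property has a common point.
\item[(iii)] If $g:C\to\R$ is convex and lower semicontinuous and $x\in X$, then $g\ge-c(1+d(x,\cdot))$ for some $c>0$.
\item[(iv)] Let $y_1,\dots,y_n\in C$, and let $t_i\ge0$ have sum $1$. The function $\sum t_id^2(\cdot,y_i)$ has a unique minimizer $b$, the barycenter. It lies in $C$ and depends continuously on the weights $t_i$. For $x$ and $g$ as in {\rm(iii)},
$$\sum t_id^2(x,y_i)\ge d^2(x,b)+\sum t_id^2(b,y_i),\qquad g(b)\le\sum t_ig(y_i).$$
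\end{enumerate}
\end{lemma}

\begin{proof}
See \cite[Chapters 2 and 3]{Bac} for (i)--(iii), and \cite[Sections 4 and 6]{St} for (iv).
\end{proof}

Throughout, $K$ is a nonempty closed convex subset of a Hadamard space $X$, and $f:K\times K\to\R$ is a bifunction. The equilibrium problem $EP(f,K)$ asks for $x\in K$ with $f(x,y)\ge0$ for all $y\in K$. Its solution set is $S=S(f,K)$. We keep the labels of \cite{KM} for the following conditions, each required for all $x,y\in K$, and add $P2^h$.
\begin{enumerate}
\item[$P1$:] $f(x,x)=0$.
\item[$P2$:] $f(\cdot,y)$ is upper semicontinuous.
\item[$P2^h$:] $\limsup_{t\downarrow0}f((1-t)x\oplus ty,y)\le f(x,y)$.
\item[$P3$:] $f(x,\cdot)$ is convex and lower semicontinuous.
\item[$P4^*$:] $f(x,y)\ge0$ implies $f(y,x)\le0$ (pseudo-monotonicity).
\item[$P4^\bullet$:] $f(x,y)+f(y,x)\le\theta d^2(x,y)$ for a constant $\theta\ge0$ (undermonotonicity).
\end{enumerate}
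If $P4^\bullet$ holds with $\theta=0$, then $f$ is called monotone. Note that $\triangle$-upper semicontinuity of the functions $f(\cdot,y)$ implies $P2$, and that $P2$ implies $P2^h$.

Given an anchor $u\in X$, parameters $\lambda_k>\theta$ and weights $\alpha_k\in[0,1]$, the Halpern regularization of the proximal point algorithm is
\begin{equation}\label{H}
\begin{cases}
y_k\in K,\quad f(y_k,y)+\lambda_k\langle\overrightarrow{x_{k-1}y_k},\overrightarrow{y_ky}\rangle\ge0\quad\forall y\in K,\\
x_k=\alpha_ku\oplus(1-\alpha_k)y_k,
\end{cases}\qquad k\ge1.
\end{equation}
The proximal step was studied under $P4^*$ and $P4^\bullet$ in Hilbert spaces by Iusem and Sosa \cite{IS}. Khatibzadeh and Mohebbi \cite[Theorem 6.2]{KM} proved that a sequence satisfying \eqref{H} converges strongly to $\Proj_Su$ under the following assumptions: $P1$, $P3$, $P4^*$ and $P4^\bullet$ hold, $S\ne\varnothing$, $\{\lambda_k\}$ is bounded, $\alpha_k\in(0,1)$, $\alpha_k\to0$, $\sum\alpha_k=\infty$, and every $f(\cdot,y)$ is $\triangle$-upper semicontinuous. The last assumption is restrictive in infinite dimensions, where it fails for simple smooth examples (see Section 6). Weak continuity plays the same role for pseudo-monotone variational inequalities, for instance in \cite{Vu}.

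Later work in Hadamard spaces treats monotone bifunctions \cite{KK,KC}, monotone vector fields \cite{CK}, and pseudo-monotone bifunctions that are strongly quasiconvex in the second variable \cite{DP}. In Hilbert spaces, the shrinking projection method \cite{TTK} gives strong convergence without an analysis of weak cluster points, but it projects onto an intersection of a growing number of half-spaces. Adaptive Halpern weights were introduced by He, Xu, Dong and Mei \cite{HXDM} for nonexpansive mappings in Hilbert spaces. With their weights, the limit need not be the fixed point nearest to the anchor.

We determine what happens to \eqref{H}, started at $x_0=u$, when $\triangle$-upper semicontinuity is dropped. Let $v_k$ be the sum of the squared lengths of the steps of the path $x_0,y_1,x_1,\dots,x_{k-1},y_k$, and take
$$\alpha_k=\frac12\Big(1-\frac{v_k}{d^2(u,y_k)}\Big)_+,$$
where $a_+=\max\{a,0\}$, with $\alpha_k=0$ if $y_k=u$. Our main result, Theorem \ref{main}, states that \emph{with these weights, $x_k\to\Proj_Su$ in every Hadamard space, assuming only $P1$, $P2^h$, $P3$, $P4^*$, $P4^\bullet$, $S\neq\varnothing$ and $\sum\lambda_k^{-2}=\infty$.} The only extra cost is to update one real number. Theorem \ref{counter} shows that \emph{no sequence of weights fixed in advance has this property}, even for Lipschitz bifunctions in a Hilbert space. The formula for $\alpha_k$ is a metric form of the optimal averaging of two quadratics, used for strongly convex minimization by Drusvyatskiy, Fazel and Roy \cite{DFR}, following Bubeck, Lee and Singh \cite{BLS}. Our contribution is the proof that it forces convergence in the absence of weak continuity.

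Section 2 shows that \eqref{H} is well defined and constructs a comparison point on a sphere around the anchor. Section 3 prepares the case in which the weights turn out to be summable. The main theorem is proved in Section 4, and the counterexample is given in Section 5. Section 6 contains applications. We end this section with a barycentric form of the classical KKM and Minty arguments; compare \cite{KM,KC}.

\begin{lemma}\label{kkm}
Let $C\subset X$ be nonempty, closed and convex, and let $g:C\times C\to\R$ satisfy $P1$, $P2^h$ and $P3$. Put $G(y)=\{z\in C:g(y,z)\le0\}$.
\begin{enumerate}
\item[(i)] Suppose that each $G(y)$ is bounded, and that $\min_ig(y_i,b)\le0$ whenever $b$ is a barycenter of $y_1,\dots,y_n\in C$ with positive weights. Then $\bigcap_{y\in C}G(y)\ne\varnothing$.
\item[(ii)] Suppose that $\mu\ge0$ and that, for all $x,y,z\in C$ and $t\in[0,1]$,
$$g(x,(1-t)z\oplus ty)\le(1-t)g(x,z)+tg(x,y)-\tfrac\mu2t(1-t)d^2(z,y).$$
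If $z\in\bigcap_{y\in C}G(y)$, then $g(z,y)\ge\frac\mu2d^2(z,y)$ for all $y\in C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The sets $G(y)$ are closed and convex. Given $y_1,\dots,y_n$, the preimages of the sets $G(y_i)$ under the barycenter map are closed subsets of the standard simplex. Each face is covered by the preimages that correspond to its vertices. By the classical KKM lemma, $\bigcap_iG(y_i)\ne\varnothing$. Now apply Lemma \ref{facts}(ii).

(ii) Let $z_t=(1-t)z\oplus ty$. Since $g(z_t,z_t)=0$ and $g(z_t,z)\le0$, the hypothesis with $x=z_t$ gives $g(z_t,y)\ge\frac\mu2(1-t)d^2(z,y)$ for $t>0$. Let $t\downarrow0$ and use $P2^h$.
\end{proof}

\begin{corollary}\label{bounded}
Let $f$ satisfy $P1$, $P2^h$, $P3$ and $P4^*$. Then $S$ is closed and convex, and $EP(f,C)$ has a solution for each nonempty bounded closed convex set $C\subset K$.
\end{corollary}

\begin{proof}
By $P4^*$ and Lemma \ref{kkm}(ii) with $\mu=0$, we have $S=\{z\in K:f(y,z)\le0\ \forall y\in K\}$, which is closed and convex. If $b$ is a barycenter of points $y_i\in C$, then $\sum t_if(b,y_i)\ge f(b,b)=0$. So $f(b,y_i)\ge0$, and hence $f(y_i,b)\le0$, for some $i$. Lemma \ref{kkm} now gives a solution of $EP(f,C)$.
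\end{proof}

\section{\bf An Auxiliary Problem}

In Sections 2--4, $f$ satisfies $P1$, $P2^h$, $P3$, $P4^*$ and $P4^\bullet$. For $x\in X$ and $\lambda>\theta$, the proximal step in \eqref{H} asks for $z\in K$ such that
\begin{equation}\label{res}
2f(z,y)\ge\lambda\,[\,d^2(x,z)+d^2(z,y)-d^2(x,y)\,]\qquad\forall y\in K.
\end{equation}
Any such $z$ satisfies
\begin{equation}\label{cut}
f(z,y)\le0\quad\Longrightarrow\quad d^2(z,y)+d^2(x,z)\le d^2(x,y).
\end{equation}
We measure the residual at $z\in K$ by
$$\sigma(z)=\inf\{a\ge0:\ f(z,y)\ge-a\,d(z,y)\ \ \forall y\in K\}\in[0,\infty],$$
so that $\sigma(z)=0$ exactly when $z\in S$. For monotone $f$, solvability of \eqref{res} is due to Kimura and Kishi \cite{KK} and to Kumam and Chaipunya \cite{KC}. We include a proof in the generality that we need.

\begin{lemma}\label{resolvent}
Let $\lambda>\theta$.
\begin{enumerate}
\item[(i)] For each $x\in X$, \eqref{res} has a unique solution $J_\lambda x$. The map $J_\lambda$ is $\frac{\lambda}{\lambda-\theta}$-Lipschitz.
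\item[(ii)] For $x\in X$ and $z\in K$, we have $\sigma(J_\lambda x)\le\lambda d(x,J_\lambda x)$ and $d(z,J_\lambda z)\le\sigma(z)/(\lambda-\theta)$.
\item[(iii)] If $z_k\to z$ in $K$ and $\liminf\sigma(z_k)=0$, then $z\in S$.
\item[(iv)] For each $z\in K$, $\lambda d^2(z,J_\lambda z)\to0$ as $\lambda\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $z,z'$ solve \eqref{res} for $x,x'$. Testing each inequality at the other solution and adding, we get
$$\theta d^2(z,z')\ge\lambda d^2(z,z')-\lambda\langle\overrightarrow{xx'},\overrightarrow{zz'}\rangle.$$
Uniqueness and the Lipschitz bound follow from the Cauchy--Schwarz inequality.

For existence, first take $\mu>\max\{2\theta,\lambda\}$ and put
$$g(z,y)=f(z,y)+\tfrac\mu2\big(d^2(x,y)-d^2(x,z)\big).$$
The sets $\{z:g(y,z)\le0\}$ are bounded by Lemma \ref{facts}(iii). If $b$ is a barycenter of points $y_i\in K$, Lemma \ref{facts}(iv) gives $\sum t_ig(b,y_i)\ge\frac\mu2\sum t_id^2(b,y_i)$. By $P4^\bullet$,
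$$\sum t_ig(y_i,b)\le(\theta-\tfrac\mu2)\sum t_id^2(b,y_i)\le0.$$
By Lemma \ref{kkm} and \eqref{CN}, some $z\in K$ satisfies $g(z,y)\ge\frac\mu2d^2(z,y)$ for all $y\in K$. This is \eqref{res} with $\mu$ in place of $\lambda$. Thus $J_\mu$ is defined on all of $X$.

Now let $s=\lambda/\mu$. The map $z\mapsto J_\mu(sx\oplus(1-s)z)$ is a contraction of $K$ with constant $(\mu-\lambda)/(\mu-\theta)$. Let $z$ be its fixed point and $x'=sx\oplus(1-s)z$. By \eqref{CN},
$$\mu[d^2(x',z)+d^2(z,y)-d^2(x',y)]\ge\lambda[d^2(x,z)+d^2(z,y)-d^2(x,y)].$$
Since $z=J_\mu x'$, it follows that $z$ solves \eqref{res}.

(ii) The first bound follows from the Cauchy--Schwarz inequality. Put $\gamma=d(z,J_\lambda z)$. By \eqref{res}, $f(J_\lambda z,z)\ge\lambda\gamma^2$, so
\begin{equation}\label{gam}
(\lambda-\theta)\gamma^2\le-f(z,J_\lambda z).
\end{equation}
This gives the second bound.

(iii) By (i) and (ii), $z=J_\lambda z$. Hence $\sigma(z)=0$.

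(iv) By \eqref{gam} and Lemma \ref{facts}(iii), $\gamma\to0$ as $\lambda\to\infty$. By $P1$ and $P3$, the upper limit of the right side of \eqref{gam} is then at most $0$.
\end{proof}

When a ball around the anchor contains no solution, the next lemma provides a point to which the iterates can still be compared.

\begin{lemma}\label{sphere}
Let $u\in X$ and $R\ge0$. Suppose that $B=\{y\in K:d(u,y)\le R\}$ is nonempty and disjoint from $S$. Then there is $z\in K$ with $d(u,z)=R$ such that each $y\in K$ satisfies
$$f(y,z)\le0\qquad\text{or}\qquad d^2(y,z)\le d^2(u,y)-R^2.$$
\end{lemma}

\begin{proof}
By Corollary \ref{bounded}, $EP(f,B)$ has a solution $z$. Since $z\notin S$, there is $q\in K$ with $f(z,q)<0$. Let $L=\{y\in K:f(z,y)\le0\}$, a closed convex set. For $y\in L$ and $t\in(0,1]$ we have $f(z,(1-t)y\oplus tq)<0$, so $(1-t)y\oplus tq\notin B$. Letting $t\downarrow0$ gives $d(u,y)\ge R$. As $z\in L\cap B$, we obtain $d(u,z)=R$ and $z=\Proj_Lu$. The second alternative therefore holds for $y\in L$, by Lemma \ref{facts}(i). The first holds for $y\notin L$, by $P4^*$.
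\end{proof}

\section{\bf Proximal Steps with Summable Errors}

Our weights may be summable, and then the anchor acts only as a summable error. We must exclude that the iterates wander forever in a ball that contains no solution. For this we apply $J_\lambda$, with $\lambda$ large, to geodesics that end at the iterates. The resulting curves are controlled by the following lemma.

\begin{lemma}\label{curve}
Let $A\ge1$ and $s>0$. Let $m:[0,1]\to X$ be a geodesic, and let $\Gamma:[0,1]\to X$ be $\Lambda$-Lipschitz, with $\Lambda\le A$. Put $D(t)=d(\Gamma(t),m(t))$ and assume that
$$D(0)\le As,\qquad D(1)\le As,\qquad\Lambda-d(\Gamma(0),\Gamma(1))\le As.$$
\begin{enumerate}
\item[(i)] If $a\ge0$ and $a+s\le t<1$, then $D(t)\le D(a)+3A\sqrt{s(t-a)}$. In particular, $D(t)\le4A\sqrt{st}$ for $s\le t<1$.
\item[(ii)] If $N\ge2$ is an integer, $0<t_1<1$ and $s\le t_1N^{-2N}$, then $D(t)\le10A\sqrt{st/N}$ for some $t\in[t_1N^{-2N},t_1]$.
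\end{enumerate}
\end{lemma}

\begin{proof}
Put $\xi(a,b)=\Lambda(b-a)-d(\Gamma(a),\Gamma(b))\ge0$. By the triangle inequality, the sum of $\xi$ over non-overlapping subintervals of $[0,1]$ is at most $\xi(0,1)\le As$.

Let $a<t<b$, $\beta=(t-a)/(b-a)$ and $p=(1-\beta)\Gamma(a)\oplus\beta\Gamma(b)$. By \eqref{CN},
$$d^2(\Gamma(t),p)\le\beta(1-\beta)\big[\Lambda^2(b-a)^2-d^2(\Gamma(a),\Gamma(b))\big]\le2A(t-a)\xi(a,b).$$
Also $d(p,m(t))\le(1-\beta)D(a)+\beta D(b)$ and $\beta\le t/b$. Hence
\begin{equation}\label{three}
D(t)\le D(a)+\frac tbD(b)+\sqrt{2A(t-a)\xi(a,b)}.
\end{equation}
Taking $b=1$ proves (i).

For (ii), one of the $N$ intervals $[a,b]=[t_1N^{-2i-2},t_1N^{-2i}]$, $0\le i<N$, has $\xi(a,b)\le As/N$. Take $t=b/N=Na$. By (i), each of the first two terms on the right of \eqref{three} is at most $4A\sqrt{st/N}$. The third is at most $\sqrt2A\sqrt{st/N}$.
\end{proof}

\begin{lemma}\label{summable}
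Let $x_k\in X$, $\lambda_k>\theta$, $y_k=J_{\lambda_k}x_{k-1}$, $r_k=d(x_{k-1},y_k)$ and $e_k=d(y_k,x_k)$. Suppose that $\{y_k\}$ is bounded, $r_k\to0$, $\liminf\sigma(y_k)=0$ and $\sum e_k<\infty$. Then every closed convex set that contains all but finitely many $y_k$ meets $S$.
\end{lemma}

\begin{proof}
Let $c\in K$ be the asymptotic center of $\{y_k\}$, and let $\eta=\limsup d(c,y_k)$. By Lemma \ref{facts}(i), it suffices to prove $c\in S$. Suppose that $c\notin S$. Then $\eta>0$ by Lemma \ref{resolvent}(iii). For $q\in K$ and $k\ge2$, the triangle inequality and \eqref{cut} give
\begin{equation}\label{fejer}
d(y_k,q)\le d(y_{k-1},q)+e_{k-1}+
\begin{cases}0&\text{if }f(y_k,q)\le0,\\ r_k&\text{otherwise.}\end{cases}
\end{equation}

\emph{Step 1: a family of geodesics.} Fix $\mu>4\theta$ and let $z=J_\mu c$. Then $z\ne c$, so $\rho:=\limsup d(z,y_k)>\eta$. If $f(z,y_k)\ge0$, then $f(y_k,z)\le0$. Otherwise $d(z,y_k)\le d(c,y_k)$ by \eqref{cut}. Together with \eqref{fejer}, this gives, for $k\ge j$,
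$$d(z,y_k)\le\max\Big\{d(z,y_j),\ \sup_{i>j}d(c,y_i)\Big\}+\sum_{i\ge j}e_i.$$
Thus $\rho\le\max\{\liminf d(z,y_j),\eta\}$, and so $d(z,y_k)\to\rho$.

Put $m_k(t)=(1-t)z\oplus ty_k$. These geodesics are uniformly Lipschitz, and $d(m_k(t),m_l(t))$ is nondecreasing in $t$. Hence the set of $t\in[0,1]$ for which $\{m_k(t)\}_k$ is Cauchy is a closed interval $[0,T]$. Let $z_1=\lim m_k(T)$. Then $d(z_1,y_k)\to(1-T)\rho$, and this limit is at least $\eta$. So $T\le t_*:=1-\eta/\rho$, where $0<t_*<1$. Fix $t_1$ with $t_*<t_1<\min\{1,2t_*\}$. We will reach a contradiction by finding $t_2\in(T,t_1]$ such that $\{m_k(t_2)\}$ is Cauchy.

\emph{Step 2: the sign of $f(\cdot,z)$ near these geodesics.} The function
$$h(x)=\tfrac\mu2[d^2(c,z)+d^2(z,x)-d^2(c,x)]-\theta d^2(z,x)$$
is Lipschitz on bounded sets. By \eqref{res} and $P4^\bullet$, $f(x,z)\le-h(x)$ for $x\in K$. For $0<t\le t_1$, \eqref{CN} gives
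$$\frac{h(m_k(t))}{t}\ge\tfrac\mu2[d^2(z,y_k)-d^2(c,y_k)]-2\theta t_*d^2(z,y_k).$$
Since $\rho^2-\eta^2\ge t_*\rho^2$, the lower limit of the right side is at least $t_*\rho^2(\frac\mu2-2\theta)>0$. So there is $\kappa>0$ such that, for all large $k$,
\begin{equation}\label{h}
h(m_k(t))\ge2\kappa t\qquad(0\le t\le t_1).
\end{equation}

\emph{Step 3: regularizing one geodesic.} Let $0<s\le1$ with $2\theta s\le1$. Choose $j=j(s)$ such that $\sigma(y_j)\le1$, \eqref{h} holds for $k=j$, and for all $k\ge j$,
\begin{equation}\label{choice}
|d(z,y_k)-\rho|\le s,\qquad d(m_k(T),z_1)\le s,\qquad r_k+\sum_{i\ge j}e_i\le s.
\end{equation}
Put $\Gamma(t)=J_{1/s}m_j(t)$. Below, the constants in $O(s)$ do not depend on $s,j,k,t$. By Lemma \ref{resolvent}, $J_{1/s}$ is $(1+2\theta s)$-Lipschitz, $d(x,J_{1/s}x)\le2s\sigma(x)$ for $x\in K$, and $\sigma(z)<\infty$. Hence $\Gamma$ is $(\rho+O(s))$-Lipschitz, and its endpoints lie within $O(s)$ of $z$ and $y_j$.

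For $t\in(T,t_1]$, call an index $k\ge j$ \emph{$t$-close} if
$$d(y_k,\Gamma(t))\le d(y_j,\Gamma(t))+s.$$
For such $k$ we have $d(y_k,\Gamma(t))\le(1-t)\rho+O(s)$. Let $\Gamma_k$ be the curve that equals $\Gamma$ on $[0,t]$ and follows the geodesic from $\Gamma(t)$ to $y_k$ at constant speed on $[t,1]$. Since $1-t\ge1-t_1$, this curve is also $(\rho+O(s))$-Lipschitz. Therefore Lemma \ref{curve} applies to both pairs $(\Gamma,m_j)$ and $(\Gamma_k,m_k)$, with a constant $A$ independent of $s,j,k,t$. In particular, if $s\le t$ and $k$ is $t$-close, then
\begin{equation}\label{both}
d(\Gamma(t),m_j(t))\le4A\sqrt{st},\qquad d(\Gamma(t),m_k(t))\le4A\sqrt{st}.
\end{equation}

Let $\varepsilon=(1-t_1)\kappa/2$. We claim that there is $t_2\in(T,t_1]$, independent of $s$, with the following property. For each sufficiently small $s$ there is $t\in[t_2,t_1]$ such that
\begin{equation}\label{product}
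d(\Gamma(t),m_j(t))\,d(\Gamma(t),m_k(t))\le\varepsilon st\qquad\text{for all $t$-close $k$.}
\end{equation}

If $T=0$, take $N\ge2$ with $40A^2\le\varepsilon\sqrt N$ and put $t_2=t_1N^{-2N}$. Choose $t$ by Lemma \ref{curve}(ii), applied to $(\Gamma,m_j)$. This bounds the first factor in \eqref{product} by $10A\sqrt{st/N}$, and \eqref{both} bounds the second.

If $T>0$, take $t=t_2\in(T,t_1]$ with $3A\sqrt{t_2-T}\le\varepsilon\sqrt T/(8A)$. By \eqref{choice} and Lemma \ref{resolvent}(iv),
$$d(\Gamma(T),m_k(T))\le3s+d(J_{1/s}z_1,z_1)=o(\sqrt s)\qquad(s\downarrow0),$$
uniformly in $k\ge j$. Apply Lemma \ref{curve}(i) to $(\Gamma_k,m_k)$ with $a=T$. For small $s$ it bounds the second factor in \eqref{product} by $\varepsilon\sqrt{sT}/(4A)$, and \eqref{both} bounds the first. This proves the claim.

\emph{Step 4: all later indices are close.} Take $s$ small, $t$ as in the claim, and $q=\Gamma(t)$. Since $t\ge t_2>0$, \eqref{h} and \eqref{both} give $h(q)\ge\kappa t$ if $s$ is small enough. Hence $f(q,z)\le-\kappa t$.

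Let $k$ be $t$-close. Since $\sigma(q)\le d(q,m_j(t))/s$, \eqref{product} gives $f(q,m_k(t))\ge-\varepsilon t$. By convexity,
$$tf(q,y_k)\ge f(q,m_k(t))-(1-t)f(q,z)\ge-\varepsilon t+(1-t_1)\kappa t>0.$$
So $f(y_k,q)\le0$ for every $t$-close $k$.

The index $j$ is $t$-close. If $j,\dots,k-1$ are $t$-close, then \eqref{fejer} and \eqref{choice} give
$$d(y_k,q)\le d(y_j,q)+\sum_{i=j}^{k-1}e_i+r_k\le d(y_j,q)+s.$$
By induction, every $k\ge j$ is $t$-close. Now \eqref{both} yields
$$d(m_k(t_2),m_l(t_2))\le d(m_k(t),m_l(t))\le8A\sqrt s\qquad(k,l\ge j(s)).$$
As $s$ can be arbitrarily small, $\{m_k(t_2)\}$ is Cauchy. This contradicts $t_2>T$.
\end{proof}

\section{\bf Halpern Regularization}

Let $u\in X$, $x_0=u$ and $w_0=0$. Once $y_k$ has been computed in \eqref{H}, put
\begin{equation}\label{rule}
\begin{gathered}
v_k=w_{k-1}+d^2(x_{k-1},y_k),\qquad b_k=d^2(u,y_k),\\
\alpha_k=\begin{cases}\dfrac{b_k-v_k}{2b_k}&\text{if }b_k>v_k,\\[2mm] 0&\text{otherwise,}\end{cases}
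\qquad w_k=v_k+\alpha_k^2b_k.
\end{gathered}
\end{equation}
By Lemma \ref{resolvent}, all these sequences are well defined whenever $\lambda_k>\theta$. Write $r_k=d(x_{k-1},y_k)$ and $e_k=d(y_k,x_k)=\alpha_k\sqrt{b_k}$. Then
\begin{equation}\label{increments}
w_k=w_{k-1}+r_k^2+e_k^2,\qquad d(u,y_k)\le\sqrt{v_k}+2e_k.
\end{equation}
Indeed, if $b_k>v_k$, then $2e_k=(b_k-v_k)/\sqrt{b_k}\ge\sqrt{b_k}-\sqrt{v_k}$.

\begin{lemma}\label{energy}
For $z\in K$, put $E_k(z)=d^2(x_k,z)+w_k-d^2(u,z)$. Then $E_0(z)=0$ and
\begin{equation}\label{E}
E_k(z)\le(1-\alpha_k)\,[\,d^2(y_k,z)+v_k-d^2(u,z)\,].
\end{equation}
If $f(y_k,z)\le0$, then $E_k(z)\le(1-\alpha_k)E_{k-1}(z)$.
\end{lemma}

\begin{proof}
Since $\alpha_k(b_k-v_k)=2\alpha_k^2b_k$, we have $w_k=(1-\alpha_k)v_k+\alpha_k(1-\alpha_k)b_k$. By \eqref{CN},
$$d^2(x_k,z)\le\alpha_kd^2(u,z)+(1-\alpha_k)d^2(y_k,z)-\alpha_k(1-\alpha_k)b_k.$$
Adding these two relations gives \eqref{E}. If $f(y_k,z)\le0$, then \eqref{cut} shows that the bracket in \eqref{E} is at most $E_{k-1}(z)$.
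\end{proof}

It follows that $\sqrt{w_k}$ is a lower bound for the distance from $u$ to $S$. The next proposition shows that this bound becomes exact in the limit.

\begin{proposition}\label{exact}
Suppose that $\sum\lambda_k^{-2}=\infty$ and $R:=\lim\sqrt{w_k}<\infty$. Then there is $p\in S$ with $d(u,p)\le R$.
\end{proposition}

\begin{proof}
By \eqref{increments}, $\sum(r_k^2+e_k^2)<\infty$ and $\limsup d(u,y_k)\le R$. Since $\sum\lambda_k^{-2}=\infty$, we have $\liminf\lambda_kr_k=0$. Hence $\liminf\sigma(y_k)=0$, by Lemma \ref{resolvent}(ii).

First let $\sum\alpha_k<\infty$. Then $\sum e_k<\infty$. By Lemma \ref{summable}, every closed ball around $u$ of radius greater than $R$ meets $S$. So $p=\Proj_Su$ has the required property.

Now let $\sum\alpha_k=\infty$. The set $B=\{y\in K:d(u,y)\le R\}$ contains $\Proj_Ku$. Suppose that it is disjoint from $S$, and take $z$ from Lemma \ref{sphere}. Put $\delta_k=(b_k-R^2)_+$, so that $\delta_k\to0$. For each $k$, either $f(y_k,z)\le0$ or $d^2(y_k,z)\le\delta_k$. In the second case \eqref{E} gives $E_k(z)\le\delta_k$, because $v_k\le R^2=d^2(u,z)$. So in both cases
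$$E_k(z)\le\max\{(1-\alpha_k)E_{k-1}(z),\ \delta_k\}.$$
By induction, for $k>j$,
$$E_k(z)\le\max\Big\{E_j(z)\prod_{i=j+1}^k(1-\alpha_i),\ \sup_{i>j}\delta_i\Big\}.$$
The product tends to $0$ as $k\to\infty$, so $\limsup E_k(z)\le0$. Hence $d^2(x_k,z)=E_k(z)+R^2-w_k\to0$. Since $e_k\to0$, also $y_k\to z$. By Lemma \ref{resolvent}(iii), $z\in S\cap B$, a contradiction.
\end{proof}

\begin{theorem}\label{main}
Let $K$ be a nonempty closed convex subset of a Hadamard space $X$, and let $f$ satisfy $P1$, $P2^h$, $P3$, $P4^*$ and $P4^\bullet$. Let $\lambda_k>\theta$ with $\sum\lambda_k^{-2}=\infty$, and let $x_0=u\in X$. Then the iteration \eqref{H} with the weights \eqref{rule} is well defined, and the following statements hold.
\begin{enumerate}
\item[(i)] If $S\ne\varnothing$, then $\{x_k\}$ and $\{y_k\}$ converge strongly to $x^*=\Proj_Su$, and
\begin{equation}\label{error}
d^2(x_k,x^*)\le d^2(u,x^*)-w_k\ \downarrow\ 0.
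\end{equation}
\item[(ii)] If $S=\varnothing$, then $w_k\to\infty$ and $\{x_k\}$ is unbounded.
\end{enumerate}
\end{theorem}

\begin{proof}
The iteration is well defined by Lemma \ref{resolvent}(i).

(i) The point $x^*$ exists by Corollary \ref{bounded}. By $P4^*$, $f(y_k,x^*)\le0$ for all $k$. Lemma \ref{energy} gives $E_k(x^*)\le0$, which is the inequality in \eqref{error}. In particular, $R=\lim\sqrt{w_k}\le d(u,x^*)$. By Proposition \ref{exact}, $R\ge d(u,x^*)$. This proves \eqref{error}, and $y_k\to x^*$ because $e_k\to0$.

(ii) Proposition \ref{exact} gives $w_k\to\infty$. Suppose that $\{x_k\}$ is bounded. Since $\alpha_k\le\frac12$, we have $d(u,y_k)\le2d(u,x_k)$. So all $y_k$ lie in a bounded closed convex set $C\subset K$. Let $z$ solve $EP(f,C)$. Then $f(y_k,z)\le0$ for all $k$, and Lemma \ref{energy} gives $w_k\le d^2(u,z)$, a contradiction.
\end{proof}

\begin{remark}
The proof also gives rates. Let $R=d(u,x^*)$. Since $\sum r_k^2\le R^2$ and $\sigma(y_k)\le\lambda_kr_k$,
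$$\min_{k\le n}\sigma(y_k)\le R\Big(\sum_{k\le n}\lambda_k^{-2}\Big)^{-1/2}.$$
Suppose in addition that the error bound $d(y_k,S)\le cr_k$ holds for all $k$. Then \eqref{increments} gives $R-\sqrt{w_{k-1}}\le(1+c)r_k+2e_k$. So $g_k=R^2-w_k$ satisfies $g_{k-1}^2\le C(g_{k-1}-g_k)$, where $C=4R^2((1+c)^2+4)$. Thus $1/g_k-1/g_{k-1}\ge1/C$ as long as $g_k>0$, and $d^2(x_k,x^*)\le C/k$.
\end{remark}

\begin{remark}
For the weights \eqref{rule}, the condition $\sum\lambda_k^{-2}=\infty$ cannot be weakened. Suppose that the sum is finite, and choose $N>0$ with $N^2>2\sum\lambda_k^{-2}$. Take $X=\R$, $K=[0,N]$, $u=0$ and $f(x,y)=x-y$. Then $S=\{N\}$ and $y_k=x_{k-1}+r_k$ with $0\le r_k\le1/\lambda_k$. Induction gives $e_k=x_{k-1}r_k/y_k\le r_k$ and $x_k^2=w_k$. Hence $\sup_kx_k^2\le2\sum\lambda_k^{-2}<N^2$.
\end{remark}

\section{\bf Failure of Prescribed Weights}

We now show that $\triangle$-upper semicontinuity in \cite[Theorem 6.2]{KM} cannot be replaced by $P2$, whatever condition is imposed on a prescribed sequence of weights.

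\begin{theorem}\label{counter}
Let $\{\alpha_k\}\subset[0,1]$ be arbitrary, and let $0<\inf\lambda_k\le\sup\lambda_k<\infty$. There are a bounded closed convex set $K\subset L^2(\R)$, a point $u\in K$ and a Lipschitz bifunction $f$ on $K\times K$ such that:
\begin{enumerate}
\item[(i)] $f$ satisfies $P1$, $P2$, $P3$, $P4^*$ and $P4^\bullet$ with $\theta<\inf\lambda_k$, and $S=\{0\}$;
\item[(ii)] the sequence \eqref{H} with $x_0=u$ does not converge strongly to $0$;
\item[(iii)] if $\alpha_k\to0$ and $\sum\alpha_k=\infty$, it does not converge weakly to $0$ either.
\end{enumerate}
\end{theorem}

In the example, the iterates are probability densities on $[0,\infty)$. A proximal step moves mass to the right, and an anchoring step returns mass to $[0,1]$. The speed is chosen so that a concentrated mass first travels far, and then almost stops until nearly all of it has been returned.

\begin{proof}
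Multiplying $f$ and all $\lambda_k$ by a common positive factor does not change \eqref{H}. So we may assume that $1\le\lambda_k\le\bar\lambda$.

\emph{Step 1: the bifunction.} Let $u$ be a $C^1$ probability density on $\R$ supported in $[0,1]$. With $\|\cdot\|$ the $L^2$ norm, let
$$K=\{x\in H^1(\R):\ \|x\|\le\|u\|,\ \|x'\|\le\|u'\|\}.$$
This set is bounded, closed and convex in $L^2(\R)$. Fix
$$\eta=\tfrac1{100},\qquad\beta=\tfrac{\eta^2}{10},\qquad W=2+\tfrac1\beta,$$
and $\varepsilon>0$ with $8\varepsilon e^W\le\eta$ and $2\varepsilon\sqrt W\|u'\|<1$. Put $I_s=[s-1,s-1+W]$ and $M_s(x)=\int_{I_s}x$. Let $\delta:[0,\infty)\to(0,\infty)$ be a nonincreasing function with $\delta(s)\le\varepsilon e^{-s}$, to be specified later. Define
\begin{align*}
\varphi_1(x)&=\varepsilon\sup_{s\ge3}e^{-s}\big(M_s(x)-\tfrac34\big)_+,\\
\varphi_2(x)&=\min\Big\{\delta(0),\ \inf_{s\ge0}\big[\delta(s)+\varepsilon\big(\tfrac\eta5-M_s(x)\big)_+\big]\Big\},
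\end{align*}
and $\varphi=\varphi_1+\varphi_2$. The function $\varphi$ is $2\varepsilon\sqrt W$-Lipschitz. It is positive everywhere, because $M_s(x)\to0$ as $s\to\infty$ for each $x\in L^2(\R)$. Put
$$f(x,y)=\varphi(x)\int x'y.$$
Since $\int x'y=-\int y'x$, the bifunction $f$ is Lipschitz on $K\times K$ and satisfies $P1$, $P2$, $P3$ and $P4^*$. Moreover,
$$f(x,y)+f(y,x)=(\varphi(x)-\varphi(y))\int x'(y-x),$$
so $P4^\bullet$ holds with $\theta=2\varepsilon\sqrt W\|u'\|<1$. The set $K$ contains a positive multiple of each element of $H^1(\R)$. Hence $x\in S$ forces $x'=0$, and $S=\{0\}$. This proves (i).

\emph{Step 2: the iterates.} Let $\pi_t$ be the exponential distribution with mean $t$, and let $\pi_0$ be the unit mass at $0$. For $x\in K$, the convolution $y=x*\pi_t$ lies in $K$, depends continuously on $t\ge0$, and solves $y+ty'=x$. By the intermediate value theorem, $\lambda_kt=\varphi(x*\pi_t)$ for some $t>0$. For this $t$ we have $\varphi(y)y'+\lambda_k(y-x)=0$, so $y=J_{\lambda_k}x$. Therefore
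$$y_k=x_{k-1}*\pi_{t_k},\qquad t_k=\varphi(y_k)/\lambda_k.$$
All iterates are probability densities on $[0,\infty)$, and so $t_k\le\varphi(y_k)\le2\varepsilon\le\eta$.

For $j\le k$, put $P_{j,k}=\prod_{j<i\le k}(1-\alpha_i)$ and $\pi_{j,k}=\pi_{t_{j+1}}*\dots*\pi_{t_k}$, with $\pi_{k,k}=\pi_0$. The measure $\pi_{j,k}$ has mean $\sum_{j<i\le k}t_i$ and variance $\sum_{j<i\le k}t_i^2$. We can write $x_k$ as the convex combination
\begin{equation}\label{mix}
x_k=P_{j,k}\,x_j*\pi_{j,k}+\sum_{j<i\le k}\alpha_iP_{i,k}\,u*\pi_{i,k}.
\end{equation}
Consider the bounded linear functional $\ell(x)=\int_0^\infty e^{-\beta s}x(s)\,ds$. We have $\ell(u)\ge1-\beta$, and $\ell(x*\pi_t)=\ell(x)/(1+\beta t)\ge\ell(x)-\beta t$ for probability densities $x$ on $[0,\infty)$. Hence
\begin{equation}\label{ell}
1-\ell(x_k)\le P_{j,k}(1-\ell(x_j))+\beta\Big(1+\sum_{j<i\le k}t_i\Big).
\end{equation}

\emph{Step 3: two observations.}

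(A) \emph{Suppose that $j=0$, or that $x_j$ gives mass at most $\frac34$ to each interval of length $W$. If $k>j$ and $\sum_{j<i<k}t_i\le\eta$, then $\varphi_1(y_k)=0$.}

Indeed, $y_k$ is a convex combination of $x_j*\pi_{j,k}$ and the densities $u*\pi_{i,k}$ with $j<i<k$. For $j\le i<k$, the mean of $\pi_{i,k}$ is at most $2\eta$. By Markov's inequality, $u*\pi_{i,k}$ gives mass at most $2\eta$ to $[2,\infty)$. Also, a bound on the masses of all intervals of length $W$ is preserved by convolution. So $M_s(y_k)\le\frac34$ for $s\ge3$, which proves (A).

In particular, if $k_*\ge1$ and $\delta(0)\le\eta/k_*$, then (A) and induction give $t_k\le\eta/k_*$ for $k\le k_*$. By \eqref{ell},
\begin{equation}\label{start}
\delta(0)\le\eta/k_*\quad\Longrightarrow\quad\ell(x_{k_*})\ge1-\eta.
\end{equation}

(B) \emph{Suppose that $\ell(x_n)\ge1-\eta$. For $k\ge n$, write $P_k=P_{n,k}$, $s_k=\sum_{n<i\le k}t_i$ and $V_k=\sum_{n<i\le k}t_i^2$. If $k>n$ and $V_k\le\eta$, then}
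\begin{equation}\label{bump}
M_{s_k}(y_k)\ge0.97P_{k-1},\qquad M_{s_k}(x_k)\ge0.97P_k.
\end{equation}
\emph{Moreover, $V_k\le\eta/4$ for every $k>n$ with $P_{k-1}>\frac12$.}

Indeed, $x_n$ gives mass at most $\eta/(1-e^{-1})\le2\eta$ to $[1/\beta,\infty)$. If $V_k\le\eta$, then by Chebyshev's inequality $\pi_{n,k}$ gives mass at least $1-\eta$ to $[s_k-1,s_k+1]$. So $M_{s_k}(x_n*\pi_{n,k})\ge0.97$, and \eqref{bump} follows from \eqref{mix}.

We prove the last assertion of (B) by induction. If $P_{k-1}>\frac12$ and $V_{k-1}\le\eta/4$, then $V_k\le\eta$, so $M_{s_k}(y_k)>0.48$. Hence $\varphi_2(y_k)\le\delta(s_k)$. Also, any $I_s$ with $M_s(y_k)>\frac34$ meets $I_{s_k}$, so that $s\ge s_k-W$. Thus $t_k\le2\varepsilon e^{W-s_k}$. The same bound holds at the earlier steps, and therefore
$$V_k\le2\varepsilon e^W\sum_{n<i\le k}t_ie^{-s_i}\le2\varepsilon e^W\int_0^\infty e^{-s}\,ds\le\eta/4.$$

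\emph{Step 4: weights that do not vanish or are summable.} We have $\|y_k\|\le\|x_{k-1}\|$ and $\alpha_ku=x_k-(1-\alpha_k)y_k$. So if $\alpha_k\not\to0$, then $x_k\not\to0$, for any choice of $\delta$.

If $\sum\alpha_k<\infty$, choose $k_*\ge1$ with $\sum_{k>k_*}\alpha_k<\frac12$, and choose $\delta$ with $\delta(0)\le\eta/k_*$. By \eqref{start}, (B) applies with $n=k_*$, and $P_k>\frac12$ for all $k\ge n$. Hence $\sqrt W\|x_k\|\ge M_{s_k}(x_k)>0.48$ for all $k>k_*$. This proves (ii) in both cases.

\emph{Step 5: the case $\alpha_k\to0$, $\sum\alpha_k=\infty$.} Put
$$a(n)=\sup_{k>n}\alpha_k,\qquad G(n)=\log\frac{\varepsilon\eta}{7\bar\lambda a(n)},\qquad N(n)=\min\{k>n:P_{n,k}\le\eta/4\}.$$
These numbers do not depend on $\delta$, and $G(n)$ is nondecreasing and tends to $\infty$. Choose $k_*\ge1$ with $a(k_*)\le\eta$ and $G(k_*)>W+3$. Then choose $\delta$ so that
$$\delta(0)\le\eta/k_*,\qquad\delta(G(n))\le\eta/N(n)\quad\text{for all }n\ge k_*.$$
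This is possible because, for each $s$, only finitely many $n$ satisfy $G(n)\le s$. We show that $\ell(x_k)\ge1-\eta$ for infinitely many $k$. This proves (iii) and the remaining case of (ii).

Suppose not. By \eqref{start}, there is a last index $n\ge k_*$ with $\ell(x_n)\ge1-\eta$. We use the notation of (B). Let $k_1,k_2,k_3,k_4$ be the first indices at which $P_k$ is at most $1-\eta$, $1-3\eta$, $\frac12$ and $\eta/4$, respectively. Since $\alpha_k\le\eta$ for $k>n$, we have $n<k_1<k_2<k_3<k_4=N(n)$ and
$$P_{k_1}\ge1-2\eta,\qquad P_{k_2}\ge0.96,\qquad P_{k_3}\ge0.495.$$
By (B), $V_k\le\eta/4$ and \eqref{bump} holds for $n<k\le k_3$.

We first show that the mass travels far. By the choice of $n$ and \eqref{ell},
$$\eta<1-\ell(x_{k_1})\le(1-\eta)\eta+\beta(1+s_{k_1}),$$
so $s_{k_1}>9$. For $k_1<k\le k_2$, \eqref{bump} gives $M_{s_k}(y_k)\ge0.94$. The definition of $\varphi_1$ then gives $t_k\ge\varepsilon e^{-s_k}/(6\bar\lambda)$, and so
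$$e^{s_k}-e^{s_{k-1}}\ge t_ke^{s_k-\eta}\ge\frac{\varepsilon}{7\bar\lambda}.$$
Also $(k_2-k_1)a(n)\ge P_{k_1}-P_{k_2}\ge\eta$. Summing over $k$, we obtain $s_{k_2}\ge G(n)>W+3$.

Next we show that $x_{k_3}$ has two distant parts. By \eqref{bump}, it gives mass at least $0.48$ to $[s_{k_3}-1,\infty)$. In \eqref{mix} with $j=k_2$ and $k=k_3$, the coefficients in the sum add up to $1-P_{k_3}/P_{k_2}\ge0.47$. By Chebyshev's inequality, $x_{k_3}$ therefore gives mass at least $0.46$ to $[0,s_{k_3}-s_{k_2}+2]$. The gap between these two intervals is $s_{k_2}-3>W$. So every interval of length $W$ misses one of them, and has mass less than $\frac34$.

Finally, we show by induction that $t_k\le\eta/N(n)$ for $k_3<k\le k_4$. If this holds before step $k$, then $\sum_{k_3<i<k}t_i\le\eta$, and (A) with $j=k_3$ gives $\varphi_1(y_k)=0$. Moreover, $V_k\le\eta/4+(2\eta)^2\le\eta$, so \eqref{bump} gives $M_{s_k}(y_k)\ge0.97\eta/4>\eta/5$. Hence
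$$t_k\le\varphi_2(y_k)\le\delta(s_k)\le\delta(G(n))\le\eta/N(n).$$
Now \eqref{ell} with $j=k_3$ yields
$$1-\ell(x_{k_4})\le\frac{\eta/4}{0.495}+\beta(1+\eta)<\eta.$$
This contradicts the choice of $n$.
\end{proof}

\section{\bf Applications to Variational Inequalities and Convex Minimization}

We close with two classes of problems covered by Theorem \ref{main}. In both, $\lambda_k>\theta$ and $\sum\lambda_k^{-2}=\infty$.

1. Let $X$ be a Hilbert space, and let $F:K\to X$ be weakly continuous along segments. Assume that $F+\theta I$ is monotone, and that $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. Every $L$-Lipschitz pseudo-monotone operator qualifies, with $\theta=L$. The bifunction $f(x,y)=\langle Fx,y-x\rangle$ satisfies the hypotheses of Theorem \ref{main}. So if the variational inequality for $F$ on $K$ is solvable, then the iteration
$$x_0=u,\qquad y_k=\Proj_K(x_{k-1}-\lambda_k^{-1}Fy_k),\qquad x_k=\alpha_ku+(1-\alpha_k)y_k,$$
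with the weights \eqref{rule}, converges in norm to the solution nearest to $u$.

Weak upper semicontinuity fails already for $Fx=x/(1+\|x\|^2)$ on $\ell^2$, which is smooth, Lipschitz and pseudo-monotone. Indeed, if $\{a_n\}$ is an orthonormal sequence, then $a_1+a_n$ converges weakly to $a_1$, while for $n\ge2$
$$f(a_1+a_n,-3a_1)=-\tfrac53>-2=f(a_1,-3a_1).$$

2. Let $X$ be any Hadamard space, and let $g$ be a monotone bifunction satisfying $P1$, $P2^h$ and $P3$. Theorem \ref{main} applies to $g$ with $\theta=0$. For $g(x,y)=\psi(y)-\psi(x)$, with $\psi:K\to\R$ convex and lower semicontinuous, it gives strong convergence to the minimizer of $\psi$ nearest to $u$, whenever a minimizer exists.

More generally, suppose that $|g(x,y)|\le Ld(x,y)$, and let $\varphi:K\to(0,\infty)$ be $L'$-Lipschitz. Then $f(x,y)=\varphi(x)g(x,y)$ satisfies $P1$, $P2^h$, $P3$ and $P4^*$, and
$$f(x,y)+f(y,x)\le(\varphi(x)-\varphi(y))g(x,y)\le LL'd^2(x,y).$$
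So Theorem \ref{main} applies to $f$ with $\theta=LL'$, even when $\inf\varphi=0$. This class contains all the bifunctions constructed in Section 5.

\begin{thebibliography}{99}

\bibitem{Bac} M. Ba\v{c}\'ak, \emph{Convex Analysis and Optimization in Hadamard Spaces}, De Gruyter, Berlin, 2014.

\bibitem{BN} I. D. Berg and I. G. Nikolaev, Quasilinearization and curvature of Aleksandrov spaces, \emph{Geom. Dedicata} 133 (2008), 195--218.

\bibitem{BLS} S. Bubeck, Y. T. Lee and M. Singh, A geometric alternative to Nesterov's accelerated gradient descent, arXiv:1506.08187.

\bibitem{CK} P. Chaipunya and F. Kohsaka, The proximal point method and its two variants for monotone vector fields in Hadamard spaces, arXiv:2605.01354.

\bibitem{DP} L. M. Despr\'es and N. Pischke, On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces, arXiv:2606.27563.

\bibitem{DFR} D. Drusvyatskiy, M. Fazel and S. Roy, An optimal first order method based on optimal quadratic averaging, \emph{SIAM J. Optim.} 28 (2018), 251--271.

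\bibitem{HXDM} S. He, H.-K. Xu, Q.-L. Dong and N. Mei, Convergence analysis of the Halpern iteration with adaptive anchoring parameters, arXiv:2505.10807.

\bibitem{IS} A. N. Iusem and W. Sosa, On the proximal point method for equilibrium problems in Hilbert spaces, \emph{Optimization} 59 (2010), 1259--1274.

\bibitem{KM} H. Khatibzadeh and V. Mohebbi, Monotone and pseudo-monotone equilibrium problems in Hadamard spaces, arXiv:1611.01829.

\bibitem{KK} Y. Kimura and Y. Kishi, Equilibrium problems and their resolvents in Hadamard spaces, \emph{J. Nonlinear Convex Anal.} 19 (2018), 1503--1513.

\bibitem{KC} P. Kumam and P. Chaipunya, Equilibrium problems and proximal algorithms in Hadamard spaces, arXiv:1807.10900.

\bibitem{St} K.-T. Sturm, Probability measures on metric spaces of nonpositive curvature, \emph{Contemp. Math.} 338 (2003), 357--390.

\bibitem{TTK} W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, \emph{J. Math. Anal. Appl.} 341 (2008), 276--286.

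\bibitem{Vu} P. T. Vuong, On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities, \emph{J. Optim. Theory Appl.} 176 (2018), 399--409.

\end{thebibliography}

\end{document}
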